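# A Short Regret Analysis of Asynchronous Decentralized Online Gradient-Push

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Zhang, Gu and Zhu (NeurIPS 2021) proved a regret bound for the Asynchronous Decentralized Online Gradient-Push (AD-OGP) algorithm. Their proof studies matrix products on an augmented graph and uses fifteen lemmas. We give a self-contained proof with three short lemmas and no matrices. Learners and undelivered messages are treated alike, as weighted points that move, split and merge. A weighted sum of squared distances controls the gradient steps, and the spreading of one nonnegative scalar controls the disagreement among learners. Under the same assumptions, the resulting bound is at least as strong as the original in every term. We also show that one time index in the printed theorem must be read as it appears in the original proof.

## 1 Introduction

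In asynchronous decentralized online learning, the learners of a network predict, update and communicate without waiting for one another. Jiang et al. [3] formalized this setting and proposed AD-OGP, which combines online gradient descent [11] with push-sum [4]. Their main theorem bounds the regret in terms of the observed gradients, the push-sum weights, the delays and the diameter of the network.

The only proof of this theorem that we know is the original one, and its length has three sources. First, delayed messages are stored at virtual nodes. These nodes may have weight zero, so their predictions need separate treatment. Second, the proof tracks the distance from the average model to the comparator. The algorithm does not project the average, so the projection residuals must be estimated. Third, each gradient step is propagated through a product of column stochastic matrices. The product is rescaled to act on predictions, and two coupled recursions show that it contracts.

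We remove all three steps. We keep track only of messages that exist, so every weight is positive. We average the squared distances to the comparator, so the projection is handled as for a single learner. Finally, we measure the weighted slack of each point below a common upper bound. Slack is nonnegative and travels through the network just as the weight does. Once every point holds a fixed share of it, the upper bound can be lowered. This gives geometric contraction directly, with the gradient steps already included.

Beyond elementary convexity, the proof uses only the nonexpansiveness of Euclidean projection. Its ingredients have precedents in the consensus literature, which are credited in Appendix A.

## 2 Asynchronous Decentralized Online Convex Optimization

We use the framework of [3]. The learners are the vertices $V=\{1,\dots,m\}$, $m\ge2$, of a connected undirected graph of diameter $\mathcal D$. The neighbors of $i$ form the set $\mathcal N(i)$. Decisions lie in a compact convex set $\mathcal K\subset\mathbb R^n$, with Euclidean projection $\Pi_{\mathcal K}$.

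**System View** A run consists of events $1,\dots,2T$, and learner $i_t$ executes event $t$. The events are divided into a set $\mathcal P_T$ of $T$ predictions and a set $\mathcal Q_T$ of $T$ local updates. A prediction $l$ reveals a convex loss $f_l$. An update $t$ uses the gradient from an earlier prediction $l_t$ of the same learner, and $t\mapsto l_t$ is a bijection from $\mathcal Q_T$ to $\mathcal P_T$. We write
$$\mathcal Q_{s,t}=\{r\in\mathcal Q_T: s<r<t\}.$$
Event 1 is a prediction, so $\mathcal Q_{1,t}$ contains all updates before $t$.

*Time $t$* is the instant just before event $t$, and a *step* leads from time $t$ to time $t+1$. The decision of learner $i$ at time $t$ is $\boldsymbol w_i(t)$.

**Regret Definition** Let $\boldsymbol w^*\in\mathcal K$ minimize the total loss. For a reference learner $j\in V$,
$$\mathbf{Regret}_j=\sum_{l\in\mathcal P_T}\big(f_l(\boldsymbol w_j(l))-f_l(\boldsymbol w^*)\big).$$
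For $t\in\mathcal Q_T$, put $\boldsymbol g_t=\nabla f_{l_t}(\boldsymbol w_{i_t}(l_t))$ and $\hat{\boldsymbol g}_t=\nabla f_{l_t}(\boldsymbol w_j(l_t))$. Their Euclidean norms are $g_t$ and $\hat g_t$.

## 3 Asynchronous Decentralized Online Gradient-Push

This section describes AD-OGP in the form used by our proof and then states the regret bound.

### 3.1 The Algorithm

A *packet* is either a learner or a message that has been sent but not yet used for model averaging. Each packet $h$ holds a pair $(\boldsymbol x_h,y_h)$. We call $y_h$ its *weight* and $\boldsymbol w_h=\boldsymbol x_h/y_h$ its *position*. A learner predicts with its position. At time 1 there are no messages, and every learner has weight 1 and position $\boldsymbol w_0\in\mathcal K$.

With learning rate $\eta>0$, AD-OGP consists of three operations.

- **Move.** At an update event $t$, learner $i_t$ keeps its weight $y$ and changes its position from $\boldsymbol w$ to $\Pi_{\mathcal K}(\boldsymbol w-\eta\boldsymbol g_t/y)$.
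- **Split.** It then divides its pair into $|\mathcal N(i_t)|+1\le m$ equal parts, keeps one, and sends one to each neighbor.
- **Merge.** Between events, a learner may add the pair of a message addressed to it to its own pair. The message then ceases to exist.

The move and the split are lines 8–9 of Algorithm 1 in the main text of [3], and the merges are line 12.

A split preserves positions, and a merge replaces two positions by their weighted mean. Hence all weights are positive, they sum to $m$, and all positions lie in $\mathcal K$.

### 3.2 Theoretical Analysis

The following is Assumption 1 of [3], in our time convention.

**Assumption 1.** *There are integers $D^{msg}\ge0$ and $\Gamma_d\ge1$ such that:*

*(a) a message sent at event $t$ has been merged by time $t+D^{msg}+1$;*

*(b) any $\Gamma_d$ consecutive events include an update of every learner.*

As in [3], set
$$B=(\mathcal D+1)(D^{msg}+\Gamma_d),\qquad \alpha=m^{-B},\qquad\lambda=1-m\alpha^4 .$$
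We will bound the disagreement at time $t$ by
$$H(t)=\eta\sum_{s\in\mathcal Q_{1,t}}(1-\alpha)^{\lfloor\frac{t-s}{2B}\rfloor}\frac{g_s}{y_{i_s}(s)} .$$

**Theorem 1.** *Under Assumption 1, for every $j\in V$, AD-OGP satisfies*
$$
\begin{aligned}
\mathbf{Regret}_j\le{}&\frac m{2\eta}\|\boldsymbol w_0-\boldsymbol w^*\|^2+\frac\eta m\sum_{t\in\mathcal Q_T}\sum_{s\in\mathcal Q_{l_t,t}}g_tg_s+\frac\eta2\sum_{t\in\mathcal Q_T}\frac{g_t^2}{y_{i_t}(t)}\\
&+\sum_{t\in\mathcal Q_T}(g_t+2\hat g_t)H(l_t)+\sum_{t\in\mathcal Q_T}g_tH(t).
\end{aligned}\tag{1}
$$
*In particular, the bound of [3, Theorem 1] holds:*
$$
\begin{aligned}
\mathbf{Regret}_j\le{}&\frac m{2\eta}\|\boldsymbol w_0-\boldsymbol w^*\|^2+\frac{2\eta}m\sum_{t\in\mathcal Q_T}\sum_{s\in\mathcal Q_{l_t,t+1}}g_tg_s+\eta\sum_{t\in\mathcal Q_T}\frac{g_t^2}{y_{i_t}(t)}\\
&+2\eta\sum_{t\in\mathcal Q_T}\sum_{s\in\mathcal Q_{1,l_t}}\lambda^{\lfloor\frac{l_t-s}{2B}\rfloor}(g_t+2\hat g_t)\frac{g_s}{y_{i_s}(s)}\\
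&+2\eta\sum_{t\in\mathcal Q_T}\sum_{s\in\mathcal Q_{1,t+1}}\lambda^{\lfloor\frac{t-s}{2B}\rfloor}g_t\frac{g_s}{y_{i_s}(s)} .
\end{aligned}\tag{2}
$$

***Proof sketch*** *First*, communication never increases $\sum_hy_h\|\boldsymbol w_h-\boldsymbol w^*\|^2$, so the usual telescoping argument for online gradient descent applies. *Second*, any nonnegative quantity that splits and merges with the packets reaches every packet within $2B-1$ steps. Applied to slack, this shows that at time $t$ all positions are within $H(t)$ of their weighted mean. *Third*, convexity of the losses combines the two estimates. The full proof is in Appendix B.

**Corollary 1.** *If moreover $g_t,\hat g_t\le G$ for all $t\in\mathcal Q_T$, then*
$$\mathbf{Regret}_j\le\frac m{2\eta}\|\boldsymbol w_0-\boldsymbol w^*\|^2+\frac{\eta G^2}m\Big(D^{proc}+\frac{9BT}{\alpha^2}\Big),$$
*where $D^{proc}=\sum_{t\in\mathcal Q_T}|\mathcal Q_{l_t,t}|$ is the total processing delay.*

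***Remark*** (a) The statement printed in [3] has $y_{i_s}(t)$ in the last two sums of (2). Its proof, at the end of Appendix D.3 there, gives $y_{i_s}(s)$, as above. The printed index is a misprint: Appendix D below shows that the inequality is false with it.

(b) Corollary 1 implies Corollary 1 of [3] and lowers its factor $\alpha^{-5}$ to $\alpha^{-2}$. If $\mathcal K$ has diameter at most $F$, a suitable $\eta$ gives regret at most $FG\sqrt{2(D^{proc}+9BT/\alpha^2)}$.

(c) The proof allows a learner's position to change between a prediction and the corresponding update. If this never happens, the second term of (1) and all products $g_tH(\cdot)$ can be dropped, because the middle term of (4) below vanishes.

## 4 Conclusions

The regret bound of AD-OGP follows from two scalar quantities carried by the packets: a weighted squared distance and a weighted slack. Checking how they change under a move, a split and a merge replaces the graph augmentation, the projection residuals and the matrix analysis of the original proof.

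## Limitations

Like the original result, ours assumes convex losses and bounded message delays. The constant in Corollary 1 is still exponential in $B$, and we do not claim that it is optimal.

# Supplementary Materials

Earlier work is discussed in Appendix A. Appendices B and C prove Theorem 1 and Corollary 1, and Appendix D concerns the misprinted index.

## A More Related Work

### A.1 Potentials for Decentralized Gradient Methods

Lemma 1 adapts Zinkevich's telescoping argument [11]. Summing squared distances over the agents is standard under doubly stochastic averaging [7]. For push-sum, Lin and Liu [5] identify the normalized weights as an absolute probability sequence. Their potential is the squared distance from the weighted mean to the optimum, and their mixing bound rests on [6]. A weighted sum of squares over both nodes and undelivered data appears in Pang's dual interpretation of robust averaging [8]. Such a potential suits AD-OGP because the weighted projection of [3] is an ordinary projection of the position.

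### A.2 Convergence of Push-Sum

Push-sum and its conservation of mass are due to Kempe et al. [4], and perturbed push-sum was analyzed by Nedić and Olshevsky [6]. The treatments of delays in [1, 9, 10] use matrices on augmented graphs, and the contraction proof of [3] follows [9].

The route counting in our Lemma 2 is the usual one, and it also underlies Lemmas 7 and 8 of [3]. Lemma 3 is a form of Doeblin's classical minorization argument. Its closest precedent known to us is in Gerencsér and Hendrickx [2], who translate the ratios of unperturbed push-sum to make all numerators nonnegative and then contract their range. We measure slack from a bound that follows the weighted mean and rises at each gradient step. The initial total slack is then known exactly, and one argument covers delays, gradient steps and all dimensions. No result of these papers is assumed below.

## B Proof of Theorem 1

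### B.1 Telescope the Weighted Squared Distance

**Lemma 1.** *The updates of AD-OGP satisfy*
$$\sum_{t\in\mathcal Q_T}\langle\boldsymbol g_t,\boldsymbol w_{i_t}(t)-\boldsymbol w^*\rangle\le\frac m{2\eta}\|\boldsymbol w_0-\boldsymbol w^*\|^2+\frac\eta2\sum_{t\in\mathcal Q_T}\frac{g_t^2}{y_{i_t}(t)} .$$

*Proof.* Let $\Phi=\sum_hy_h\|\boldsymbol w_h-\boldsymbol w^*\|^2$, summed over all packets. A split leaves $\Phi$ unchanged. A merge does not increase it, by convexity of the squared norm.

Consider the move at event $t$, with $y=y_{i_t}(t)$ and $\boldsymbol w=\boldsymbol w_{i_t}(t)$. Projection does not increase the distance to $\boldsymbol w^*\in\mathcal K$, so the change in $\Phi$ is at most
$$y\|\boldsymbol w-\eta\boldsymbol g_t/y-\boldsymbol w^*\|^2-y\|\boldsymbol w-\boldsymbol w^*\|^2=-2\eta\langle\boldsymbol g_t,\boldsymbol w-\boldsymbol w^*\rangle+\eta^2g_t^2/y .$$
Now sum over $t$, using that $\Phi$ starts at $m\|\boldsymbol w_0-\boldsymbol w^*\|^2$ and stays nonnegative. $\square$

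### B.2 Bound the Disagreement by Spreading Slack

A *load* assigns a number $\sigma_h\ge0$ to every packet from some starting time onward, subject to three rules:

- a split divides the learner's load equally among the parts;
- a merge adds the two loads;
- a move does not decrease the load of any packet.

Loads change in no other way. In particular, the total load never decreases.

**Lemma 2.** *Suppose a load has total $S$ at time $s$.*

*(a) At any time $t\ge s+B-1$, every learner has load at least $m\alpha S$.*

*(b) At any time $t\ge s+2B-1$, every packet has load at least $\alpha S$.*

*Proof.* (a) Fix a learner $i$ and put $p=t-B+1\ge s$. From a packet $h$ present at time $p$, follow this route. If $h$ is a message, stay with it until it merges, which takes at most $D^{msg}$ steps. Then follow a shortest path to $i$. To cross an edge, wait for the current learner's next update and follow its message to the next learner, which takes at most $\Gamma_d+D^{msg}$ steps. On reaching $i$, stay there. Since
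$$D^{msg}+\mathcal D(\Gamma_d+D^{msg})=B-\Gamma_d\le B-1,$$
the route is at $i$ at time $t$.

The route meets at most one split per step, so at least the fraction $m^{-(B-1)}=m\alpha$ of $\sigma_h(p)$ follows it. The contributions of different packets add, because splits and merges are linear and moves only add load. Hence $\sigma_i(t)\ge m\alpha\sum_h\sigma_h(p)\ge m\alpha S$.

(b) Learners are covered by (a). A message present at time $t$ was sent at an event $r\ge t-D^{msg}\ge s+B-1$. It took at least $1/m$ of its sender's load, hence at least $\alpha S$ by (a), and it has lost none since. $\square$

Define the weighted mean and the radius of the packets by
$$\bar{\boldsymbol w}=\frac1m\sum_hy_h\boldsymbol w_h,\qquad R=\max_h\|\boldsymbol w_h-\bar{\boldsymbol w}\| .$$
Splits and merges do not change $\bar{\boldsymbol w}$. By nonexpansiveness of the projection, the move at event $r$ displaces one position by a vector $\boldsymbol d_r$ with
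$$\|\boldsymbol d_r\|\le\varepsilon_r:=\eta g_r/y_{i_r}(r).$$
It displaces $\bar{\boldsymbol w}$ by $\theta\boldsymbol d_r$, where $\theta=y_{i_r}(r)/m\in(0,1]$. So each $\boldsymbol w_h-\bar{\boldsymbol w}$ changes by $(1-\theta)\boldsymbol d_r$ or by $-\theta\boldsymbol d_r$. Writing $\Delta$ for the change caused by this move, we get
$$\|\Delta\bar{\boldsymbol w}\|\le\frac{\eta g_r}m,\qquad\|\Delta(\boldsymbol w_h-\bar{\boldsymbol w})\|\le\varepsilon_r\quad\text{for every }h.\tag{3}$$
For a prediction event $r$, put $\varepsilon_r=0$.

**Lemma 3.** *For $1\le t\le2T$, we have $R(t)\le H(t)$.*

*Proof.* Let $L=2B-1$ and $s=\max\{1,t-L\}$, and fix a unit vector $\boldsymbol v$. Let $M$ equal $R(s)$ at time $s$, and raise it by $\varepsilon_r$ during the move of each update $r\ge s$. Define the *slack* of packet $h$ by
$$\sigma_h=y_h\big(M-\langle\boldsymbol v,\boldsymbol w_h-\bar{\boldsymbol w}\rangle\big).$$

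At time $s$ the slacks are nonnegative. Their total is $mR(s)$, since $\sum_hy_h(\boldsymbol w_h-\bar{\boldsymbol w})=\boldsymbol 0$. During a split or a merge, $M$ and $\bar{\boldsymbol w}$ are fixed and $\sigma_h$ is linear in $(\boldsymbol x_h,y_h)$, so slacks divide and add as the pairs do. By (3), a move decreases no slack. Thus slack is a load.

It follows that every packet at time $t$ satisfies
$$\sigma_h(t)\ge\alpha mR(s)\ge\alpha\,y_h(t)R(s).$$
The first inequality is Lemma 2(b) if $s=t-L$. Otherwise $s=1$, and it holds because $R(1)=0$. Dividing by $y_h(t)$ gives
$$\langle\boldsymbol v,\boldsymbol w_h(t)-\bar{\boldsymbol w}(t)\rangle\le M(t)-\alpha R(s).$$
Maximizing over $\boldsymbol v$ and $h$, we obtain
$$R(t)\le(1-\alpha)R(s)+\sum_{r=s}^{t-1}\varepsilon_r .$$

Iterating back to time 1 yields $R(t)\le\sum_{r<t}(1-\alpha)^{\lfloor(t-r-1)/L\rfloor}\varepsilon_r$. If $t-r\ge2Bk$ for an integer $k\ge1$, then $t-r-1\ge Lk$. So each exponent is at least $\lfloor(t-r)/(2B)\rfloor$, and the sum is at most $H(t)$. $\square$

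### B.3 Combine the Two Estimates

Fix $t\in\mathcal Q_T$, and write $l=l_t$ and $i=i_t$. Convexity of $f_l$, applied at $\boldsymbol w_j(l)$ and at $\boldsymbol w_i(l)$, gives
$$
\begin{aligned}
f_l(\boldsymbol w_j(l))-f_l(\boldsymbol w^*)\le{}&\langle\hat{\boldsymbol g}_t,\boldsymbol w_j(l)-\boldsymbol w_i(l)\rangle\\
&+\langle\boldsymbol g_t,\boldsymbol w_i(l)-\boldsymbol w_i(t)\rangle+\langle\boldsymbol g_t,\boldsymbol w_i(t)-\boldsymbol w^*\rangle .
\end{aligned}\tag{4}
$$
By Lemma 3, the first term is at most $2\hat g_tH(l)$. For the middle term, pass through $\bar{\boldsymbol w}(l)$ and $\bar{\boldsymbol w}(t)$. Since event $l$ is not an update, Lemma 3 and (3) give
$$\|\boldsymbol w_i(l)-\boldsymbol w_i(t)\|\le H(l)+\frac\eta m\sum_{s\in\mathcal Q_{l,t}}g_s+H(t).$$
Sum (4) over $t\in\mathcal Q_T$. The left sides add up to $\mathbf{Regret}_j$, and Lemma 1 bounds the sum of the last terms. This proves (1).

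Finally, $m\alpha^3\le1$, so $1-\alpha\le\lambda$. Each of the five terms of (1) is therefore at most the corresponding term of (2). $\square$

## C Proof of Corollary 1

We first show that $y_i(t)\ge m\alpha$ for every learner $i$. If $t\le B$, at most $B-1$ splits have occurred, so $y_i(t)\ge m^{-(B-1)}=m\alpha$. If $t>B$, apply Lemma 2(a) to the load $\sigma_h=y_h$, started at time 1.

It follows that
$$H(t)\le\frac{\eta G}{m\alpha}\sum_{k\ge0}(1-\alpha)^{\lfloor k/(2B)\rfloor}=\frac{2\eta BG}{m\alpha^2}.$$
The last four terms of (1) thus sum to at most
$$\frac{\eta G^2}m\Big(D^{proc}+\frac T{2\alpha}+\frac{8BT}{\alpha^2}\Big)\le\frac{\eta G^2}m\Big(D^{proc}+\frac{9BT}{\alpha^2}\Big).\qquad\square$$

## D The Time Index in the Printed Statement

We show that (2) fails if $y_{i_s}(s)$ is replaced by $y_{i_s}(t)$. This example is not needed for the proofs above.

Take two adjacent learners, $\mathcal K=[0,1]$, $w_0=0$, $\eta=1/32$ and $j=1$. There are eight rounds, and round $k$ consists of prediction $2k-1$ and its update $2k$. Learner 2 plays rounds 1 and 8, and learner 1 plays rounds 2 to 7. The message sent at event 2 arrives and is merged between events 15 and 16. All other messages arrive and are merged just after event 16. Assumption 1 holds with $D^{msg}=\Gamma_d=16$.

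Let $f_{13}(w)=-w$ and $f_{15}(w)=8w^2$, and let all other losses be zero. Learner 1 splits five times before event 14, so $y_1(14)=1/32$. Hence $w_1(13)=0$, $w_1(15)=1$ and $w_2(15)=0$. The best fixed decision is $w^*=1/16$, with total loss $-1/32$. Therefore $\mathbf{Regret}_1=8+1/32$.

On the other hand, $g_{14}=1$ is the only nonzero $g_t$, while $\hat g_{16}=16$ and $y_1(16)>1/2$. With the printed index, the five terms of the bound are at most $1/8$, $1/32$, $1$, $4$ and $2$. Their sum is less than 8.
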